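# A Width Perspective on Lossless Invariant Encodings of Eigenvectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that use eigenvectors as positional encodings should ignore their sign and basis ambiguities. Ma et al. showed that, for one eigenvector, the ambiguity can be removed at no loss of expressive power by MAP++, which gives each node one number and one bit. MAP++ is discontinuous. In this work, we ask how many channels per node a continuous replacement needs. For $k$ eigenvectors on $n$ nodes, we show that $2k+1$ channels suffice for all graph-level tasks. For node-level tasks, the optimal number lies between $(1-2^{-k})kn-O_k(\log n)$ and $kn$, so each node must carry almost as many numbers as the entire input. For one eigenvector the optimum is exactly $\lceil n/2\rceil$, attained by an explicit polynomial encoding. For two eigenvectors it is $\frac32n+O(\log n)$, under either sign or basis ambiguity. The main lower bound follows from a new Borsuk–Ulam theorem for the sign group.

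## 1 Introduction

Eigenvectors give the nodes of a graph coordinates that a set network or a Transformer can read. These coordinates are defined only up to signs, and up to a change of basis in each eigenspace. One remedy is an invariant network such as SignNet or BasisNet [3]. Another is canonicalization [1, 2, 5]. Either way, the ambiguous input is replaced by an unambiguous list of numbers for each node.

Ma et al. [1, Theorem 3.4] found that this replacement can be both lossless and short. Their map MAP++ fixes the sign of an eigenvector $u$ when that can be done equivariantly, and returns $|u|$ otherwise. Every sign-invariant, permutation-equivariant function of $u$ is an equivariant function of this output and one indicator bit.

However, MAP++ jumps where the chosen sign changes. The known obstructions to continuous canonicalization [4] do not exclude a continuous substitute, because MAP++ need not return a point of the input's orbit. Separating invariants [6] give such a substitute for $k$ eigenvectors with about $2kn$ channels per node. A dimension count, the only lower bound we know of, asks for about $k$.

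In this paper, we determine the required *width* up to a factor $1-2^{-k}$ and a logarithmic term (Table 1). Telling inputs apart takes few channels. The cost lies in telling apart the nodes of a single input, and it appears even on canonicalizable inputs. We also construct encodings showing that the factor $1-2^{-k}$ is correct for $k=1$ and $k=2$.

**Table 1.** Channels per node for a continuous lossless encoding.

| Input | Tasks | Lower bound | Upper bound |
|---|---|---|---|
| $k$ eigenvectors | graph-level | | $2k+1$ |
| $k$ eigenvectors | node-level | $(1-2^{-k})kn-O_k(\log n)$ | $kn$ |
| one eigenvector | node-level | $\lceil n/2\rceil$ | $\lceil n/2\rceil$ |
| two eigenvectors | node-level | $\frac32n-O(\log n)$ | $\lceil 3n/2\rceil+12$ |

Proofs are in Appendix A, and further related work is in Appendix B.

## 2 Preliminaries

### 2.1 Symmetries of Eigenvectors

Throughout, $n\ge3$ and $1\le k\le n$. The inputs form the set
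$$\mathrm{St}=\{U\in\mathbb R^{n\times k}:U^\top U=I\}.$$
The ambiguity group is the block-diagonal group $G=O(d_1)\times\dots\times O(d_s)$, where the multiplicities $d_j$ sum to $k$. Sign ambiguity is the case where all $d_j=1$, and basis ambiguity of one eigenspace is the case $G=O(k)$. Every such $G$ contains the diagonal sign group $\Gamma=\{\pm1\}^k$.

We write $U\sim U'$ if $U'=PUQ$ for a permutation matrix $P$ and some $Q\in G$. We write $(U,i)\sim(U',i')$ if $P$ can be chosen to send node $i$ to node $i'$. Nodes $i,j$ of $U$ are *equivalent* if $(U,i)\sim(U,j)$.

Let $H_U$ be the group of $Q\in G$ for which $UQ$ is a row permutation of $U$. The input is *canonicalizable* when $H_U$ is trivial [2].### 2.2 Lossless Encodings

An *encoding* of width $m$ is a map $F:\mathrm{St}\to\mathbb R^{n\times m}$ with $F(PUQ)=PF(U)$. Node-level targets have the same symmetries, so they are encodings too.

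We call $F$ *lossless* if every encoding $h$, of any width, can be written as $h=\phi\circ F$ with $\phi$ permutation equivariant. In this language, MAP++ with its bit is a lossless encoding of width $2$ for $k=1$. We denote by $w_G(n)$ the least width of a **continuous** lossless encoding.

## 3 Width: The Cost of Continuous Invariance

In this section, we split losslessness into two conditions and find the cost of each.

### 3.1 A Reduction from Losslessness to Separation

**Theorem 3.1.** *An encoding $F$ is lossless iff both of the following hold.*

- *(Input separation) If $F(U)=F(U')$, then $U\sim U'$.*
- *(Node separation) If $F(U)_i=F(U)_j$, then $i$ and $j$ are equivalent nodes of $U$.*

*In that case, if $F$ and $h$ are continuous, the decoder $\phi$ can be chosen continuous.*

Input separation alone says that every graph-level target, meaning every function constant on $\sim$-classes, factors through $F$.

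### 3.2 Graph-Level and Node-Level Width

**Theorem 3.2.** *There is a polynomial encoding of width $2k+1$ that separates inputs, and a lossless polynomial encoding of width $kn$.*

The factor $n$ between these two widths cannot be avoided.

**Theorem 3.3.** *Suppose that $k=1$ or $n\ge2k+2$. Every continuous encoding of width less than $k\lceil n/2\rceil$ gives the same row to two inequivalent nodes of some canonicalizable input.*

For example, with $8$ eigenvectors on $37$ nodes, $17$ channels serve every graph-level task, while node-level losslessness takes at least $152$. Theorem 3.3 uses only the flip $U\mapsto-U$. Using all $2^k$ flips gives our main result.

**Theorem 3.4.** *For every $k$ there is a constant $C_k$ such that, for every ambiguity group $G$ and every $n$,*
$$(1-2^{-k})\,kn-C_k\log n\ \le\ w_G(n)\ \le\ kn .$$
*Below the lower bound, node separation fails at a canonicalizable input. The lower bound remains true if the inputs are restricted to nonconstant Laplacian eigenvectors of connected, positively weighted graphs.*

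Both lower bounds also obstruct approximation. In particular, they apply to the output of a SignNet or BasisNet, however expressive its inner networks are.

**Corollary 3.5.** *For given $n$ and $G$ there are a polynomial, vector-valued target $h$ and an $\epsilon>0$ with the following property. If a continuous encoding $F$ has width below the lower bound of Theorem 3.3 or 3.4, then $\sup_U\|h(U)-\phi(F(U))\|\ge\epsilon$ for every permutation-equivariant $\phi$.*

### 3.3 Reducing Node Separation to a Borsuk–Ulam Theorem

Consider an input whose rows form about $n/2^k$ free orbits of $\Gamma$. Its perturbations form about $kn/2^k$ copies of the regular representation $\mathbb R[\Gamma]$. Place two further nodes at opposite points of the last coordinate axis. The difference of their encodings then transforms by the character $\chi(g)=g_k$. The next theorem forces this difference to vanish at a perturbation that has no symmetry.

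**Theorem 3.6.** *For every $k$ there is a constant $c_k$ such that the following holds for all $q\ge2$. There is a compact invariant set $Y\subset\mathbb R[\Gamma]^q$, on which $\Gamma$ acts freely, such that every continuous $f:Y\to\mathbb R^m$ with $f(gv)=\chi(g)f(v)$ has a zero whenever*
$$m<(2^k-1)q-c_k\log q .$$

The classical Borsuk–Ulam theorem gives only the range $m<2^{k-1}q$. To go further for every $q$, we compute Euler classes in Morava $E$-theory. The logarithm bounds the number of carries in a few binary additions.

## 4 Exploring Optimal Encodings of Eigenvectors

In this section, we match the lower bounds for one and two eigenvectors.

### 4.1 Optimal Encoding of One Eigenvector

Let $e_j$ be the $j$-th elementary symmetric polynomial, and let $u_{-i}$ be $u$ with entry $i$ deleted. We describe each node by its own square and by the even symmetric functions of the *other* entries.

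> **Algorithm 1.** Leave-one-out encoding for sign ambiguity
>
> **Require:** a unit vector $u\in\mathbb R^n$
>
> **Ensure:** an encoding $F(u)$ of width $\lceil n/2\rceil$
>
> Set $t\gets\lceil n/2\rceil-1$.
>
> For each node $i$, set $F(u)_i\gets\big(u_i^2,\ e_2(u_{-i}),\ e_4(u_{-i}),\ \dots,\ e_{2t}(u_{-i})\big)$.

The encoding takes $O(n^2)$ arithmetic operations, by the identity
$$e_{2l}(u_{-i})=e_{2l}(u)-u_i\,e_{2l-1}(u)+u_i^2\,e_{2l-2}(u_{-i}).\tag{1}$$

**Theorem 4.1.** *Algorithm 1 is lossless. Hence $w_{O(1)}(n)=\lceil n/2\rceil$.*

### 4.2 Near-Optimal Encoding of Two Eigenvectors

**Basis Invariance.** We view the rows as complex numbers. Their power sums give an invariant nonzero vector, with about $3n/2$ entries, for each pair of inequivalent nodes. We then find node features whose differences have positive inner product with a perturbation of these vectors. These constraints are convex, so local solutions can be added together.

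**Sign Invariance.** Four extra nodes that mark the coordinate axes reduce this case to the previous one.

**Theorem 4.2.** *For $G=O(2)$ and for $G=O(1)\times O(1)$,*
$$\tfrac32n-O(\log n)\le w_G(n)\le\lceil3n/2\rceil+12 .$$

## 5 Conclusion and Discussion

We measured the cost of making MAP++ continuous. For graph-level tasks, the width need not depend on $n$. For node-level tasks, it is at least a $1-2^{-k}$ fraction of the input dimension, up to a logarithmic term.

One limitation is that, for $k\ge3$, we do not locate the leading constant between $(1-2^{-k})k$ and $k$. Also, Theorem 3.4 is informative only when $n$ is large in terms of $k$; for small graphs, Theorem 3.3 is the useful bound. Finally, the lower bounds are worst-case statements about one encoding that serves all tasks, with a decoder that sees only the encoded rows. A finite dataset, a single scalar task, or a decoder with access to the edges may need fewer channels.

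# Appendix

## A Proofs

We use two standard tools.

**Complete features.** Finitely many polynomial invariants separate the orbits of a compact linear group. Apply this to $S_{n-1}\times G$, and take all monomials of degree at most $n^2$ in the resulting invariants. This gives a vector $\Phi(U,i)$ that is polynomial in $U$ and constant on $\sim$-classes. By interpolation, its values on any $n^2$ distinct classes are linearly independent. In the same way we obtain $\Phi_2(U,i,j)$ for ordered pairs of distinct nodes.

**Dimension counting.** Consider a semialgebraic family of affine subspaces, each of codimension at least $c$. If its parameter set has dimension less than $c$, then the union of the family has measure zero.

For $X$ of full column rank, we write $\mathcal O(X)=X(X^\top X)^{-1/2}\in\mathrm{St}$. It has the same column span as $X$, and $\mathcal O(PXQ)=P\,\mathcal O(X)\,Q$.

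### A.1 Proof of Theorem 3.1

*Necessity.* Factor the encoding $\Phi$ as $\phi\circ F$. If $F(U)=F(U')$, then $\Phi(U,1)=\Phi(U',1)$, so $U\sim U'$. If $F(U)_i=F(U)_j$, the transposition $(i\,j)$ fixes $F(U)$ and hence fixes $\phi(F(U))$. So $\Phi(U,i)=\Phi(U,j)$.

*Sufficiency.* Suppose $F(U)=F(U')$. By input separation $U'=PUQ$, so $PF(U)=F(U)$. By node separation, $P$ sends each node to an equivalent one. Hence $h(U')=Ph(U)=h(U)$ for every encoding $h$.

Thus $\phi(F(U))=h(U)$ defines an equivariant map on the image of $F$, which we may extend by zero. If $F$ and $h$ are continuous, then $\phi$ is continuous on the image because $\mathrm{St}$ is compact. In that case we extend it by Tietze's theorem and average over permutations. ∎

### A.2 Proof of Theorem 3.2

Put $F(U)_i=T\Phi(U,i)$, where $T$ is a matrix with $m$ rows.

*Input separation.* The group $H_U$ has order at most $n!$, and $G$ has finitely many conjugacy classes of such subgroups. After replacing $U$ by some $UQ$, we may therefore assume that $H_U$ belongs to a fixed finite list. If $U$ has $a$ classes of nodes, it is then determined by $a$ rows and finitely many discrete choices. So these inputs are represented by a semialgebraic set of dimension at most $ak$.

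Let $U\not\sim U'$ have $a$ and $a'$ classes. Their $a+a'$ feature vectors are independent. Hence the differences $\Phi(U,i)-\Phi(U',i)$ span a space of dimension at least $\max(a,a')$. The matrices $T$ that annihilate this space have codimension at least $m\max(a,a')$. This exceeds $(a+a')k$ when $m\ge2k+1$, so almost every $T$ separates inputs.

*Node separation.* For inequivalent $i,j$, the equation $T(\Phi(U,i)-\Phi(U,j))=0$ has codimension $m$. Since $\dim\mathrm{St}<kn$ and $kn\ge2k+1$, almost every $T$ with $m=kn$ has both properties. ∎

### A.3 Proof of Theorem 3.3

Let $h=\lfloor n/2\rfloor$ and $\sigma=(1\,2)(3\,4)\cdots(2h-1\ \,2h)$. Identify the $-1$ eigenspace of $\sigma$ with $\mathbb R^h$. Choose a $k$-dimensional subspace of $\mathbb R^h$ whose projector has no zero entries and has distinct diagonal entries. A generic subspace works if $k<h$, and the case $k=h=1$ is trivial. Let $U_0\in\mathrm{St}$ be a basis of it.

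A permutation that preserves the span of $U_0$ commutes with its projector, so it preserves each pair $\{2l-1,2l\}$. It therefore acts on $\mathbb R^h$ as a diagonal sign matrix. This matrix commutes with a matrix that has no zero entries, so it is $\pm I$. Thus the permutation is $1$ or $\sigma$.

Let $B$ range over the unit sphere of $\{B\in\mathbb R^{n\times k}:\sigma B=B\}$, a space of dimension $k\lceil n/2\rceil$. Put $X=U_0+\epsilon B$ and $U(B)=\mathcal O(X)$. For small fixed $\epsilon>0$, only $1$ and $\sigma$ can preserve the span of $X$. If $\sigma$ did, this span would contain the columns of $X-\sigma X=2U_0$, which forces $B=0$. So $U(B)$ is canonicalizable, and its nodes $1$ and $2$ are inequivalent.

Since $U(-B)=-\sigma U(B)$, the map $B\mapsto F(U(B))_1-F(U(B))_2$ is odd. By the Borsuk–Ulam theorem, it has a zero when $m<k\lceil n/2\rceil$. ∎

### A.4 Proof of Theorem 3.4 and Corollary 3.5

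The upper bound is Theorem 3.2. For the lower bound we use Theorem 3.6, which is proved in A.5. We may assume that $n$ is large. Let $s=\lfloor(n-2k)/2^k\rfloor$ and $q=ks$.

Let $v=(v_{l,g})$ consist of row vectors $v_{l,g}\in\mathbb R^k$, for $1\le l\le s$ and $g\in\Gamma$. The group acts by translating the index $g$, so these $v$ form $\mathbb R[\Gamma]^q$. Define $X(v)$ to have the following rows:

- the $2k$ *markers* $\pm\mathbf e_1,\dots,\pm\mathbf e_k$, where the $\mathbf e_a$ are the standard basis vectors;
- the rows $(p_l+\epsilon v_{l,g})g$, where $p_l=\lambda l\,(1,2,\dots,k)$;
- zero rows in all remaining positions.

Then $X(v)g$ is a row permutation of $X(gv)$. This permutation swaps the markers $\pm\mathbf e_k$ if $\chi(g)=-1$ and fixes them otherwise. Let $U(v)=\mathcal O(X(v))$.

At $v=0$ the columns of $X$ are orthogonal and have distinct lengths. Take $\lambda>0$ small. In $U(0)$ the marker pairs then have $k$ distinct norms, all larger than the norms of the other rows. Take $\epsilon>0$ so small that this remains true for all $v\in Y$, and that every perturbation $\epsilon v_{l,g}$ is shorter than half the least distance between distinct rows of $X(0)$.

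We claim that $H_{U(v)}$ is trivial for $v\in Y$. Suppose $PU(v)=U(v)Q$. Then $PX(v)=X(v)M$ for a matrix $M$ conjugate to $Q$. Since $P$ preserves the row norms of $U(v)$, it preserves each marker pair, so $M$ is some $g\in\Gamma$. Hence $X(gv)$ and $X(v)$ have the same multiset of rows. By the choice of $\epsilon$, we get $gv=v$. Freeness gives $g=I$, and so $Q=I$.

In particular, the two marker nodes $i_\pm$ at $\pm\mathbf e_k$ are inequivalent. The map
$$f(v)=F(U(v))_{i_+}-F(U(v))_{i_-}$$
satisfies $f(gv)=\chi(g)f(v)$. By Theorem 3.6, it has a zero unless $m\ge(2^k-1)q-c_k\log q$. Since $q=kn/2^k-O_k(1)$, this is the claimed bound.

*Laplacian inputs.* The condition $X(v)^\top\mathbf 1=0$ removes one copy of each coordinate character. It therefore holds on a subrepresentation isomorphic to $\mathbb R[\Gamma]^{q-1}$, and we run the argument there. Now let $U^\top\mathbf 1=0$, and let $\Delta$ be a positive diagonal matrix with the prescribed multiplicities. For small $\tau>0$, the matrix $I-\frac1n\mathbf 1\mathbf 1^\top-\tau U\Delta U^\top$ is the Laplacian of a positively weighted complete graph. The columns of $U$ are its lowest nonconstant eigenvectors.

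*Corollary 3.5.* The families of inputs used here and in A.3 are compact and do not depend on $F$. On them, the values of $\Phi$ at the two distinguished nodes stay at least some $2\epsilon_0>0$ apart. At a zero of the difference map, every equivariant decoder gives these nodes the same output. So the target $h=\Phi$ has error at least $\epsilon_0$. ∎

### A.5 Proof of Theorem 3.6

Write $r=k-1$. Let $\mathbb Z_2\subset\mathbb Q_2$ be the $2$-adic integers and numbers. Grade $\mathcal A=\mathbb Z_2[x,t_1,\dots,t_r]$ by $\deg x=1$ and $\deg t_a=2^{a-1}$. Define homogeneous polynomials
$$z_0=x,\qquad z_a=z_{a-1}(z_{a-1}-t_a)\quad(1\le a\le r).\tag{2}$$
Let $I_N$ be the ideal $(t_1^N,\dots,t_r^N,z_r^N)$ of $\mathbb Q_2[x,t]$. We first prove the arithmetic part of the argument.

**Lemma A.1.** *Let $L$ be a power of $2$ and $K=2^{k+3}L$. Suppose $N\ge4K$ and $0\le M\le(2^k-1)N-2^kK$. Let $\varphi\in\mathbb Q_2[x,t]$ be homogeneous of degree $j<L$, with $x^M\varphi\in\mathcal A+I_N$. Then $2^\nu\varphi\in\mathcal A$, where $\nu=\lfloor k\log_2(2^kN)\rfloor$.*

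*Proof.* In $\mathbb Z_2[x^{\pm1},t]/(t_1^N,\dots,t_r^N)$, each $z_a$ is a power of $x$ plus a nilpotent, so it is invertible. Let $\operatorname{Res}(p)$ be the coefficient of $x^{-1}t_1^{N-1}\cdots t_r^{N-1}$ in $p\,z_r^{-N}$. This functional vanishes on $I_N$ and maps $\mathcal A$ into $\mathbb Z_2$.

Write $\varphi=\sum_i c_i\,x^{j-\deg t^i}t^i$, where every $i_a<L$. For integers $0\le s_a,l_a<K$ to be chosen, put
$$g=x^{s_0}\prod_{a=1}^r t_a^{s_a}(z_{a-1}-t_a)^{l_a},\qquad s_0=(2^k-1)N-1-j-\sum_{a=1}^r2^{a-1}(1+s_a+l_a).$$
Then $s_0\ge M$, so $\operatorname{Res}(g\varphi)\in\mathbb Z_2$.

For each multi-index $i$, start from $p_r=N$ and define, for $a=r,\dots,1$,
$$\alpha_a=N-1-i_a-s_a,\qquad\beta_a=p_a-1-l_a,\qquad p_{a-1}=p_a+\alpha_a+\beta_a+1 .$$
These numbers are nonnegative, and $\alpha_a+\beta_a<p_0\le2^kN$. By (2) and the binomial series, the coefficient of $t_a^{N-1}$ in $t_a^{i_a+s_a}(z_{a-1}-t_a)^{l_a}z_a^{-p_a}$ is $\binom{\alpha_a+\beta_a}{\alpha_a}z_{a-1}^{-p_{a-1}}$. Extract the coefficients of $t_r,\dots,t_1$ in this order. Since $s_0+j-\deg t^i=p_0-1$, we obtain
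$$\operatorname{Res}(g\varphi)=\sum_i c_ib_i,\qquad b_i=\prod_{a=1}^r\binom{\alpha_a+\beta_a}{\alpha_a}.\tag{3}$$

Choose $i^*$ so that $c_{i^*}$ has the least $2$-adic valuation. Choose $s_a,l_a$, for $a=r,\dots,1$ in turn, so that at $i=i^*$
$$\alpha_a\equiv K/4,\qquad\beta_a\equiv K/2+L-1\pmod K .$$
By Kummer's theorem, the valuation of $b_i$ is the total number of carries in the binary additions $\alpha_a+\beta_a$. Call a binary position *low* if its value is less than $K$.

Changing $i^*$ to any $i$ moves $\alpha_a$ and $\beta_a$ by less than $2^rL=K/16$. So their other digits do not change, and their residues modulo $K$ still sum to less than $K$. The carries outside the low positions are therefore the same for all $i$.

For $i=i^*$ there are no low carries. For $i\ne i^*$, take the largest $a$ with $i_a\ne i_a^*$. Then $\beta_a$ is unchanged, so $\beta_a\equiv-1\pmod L$, while $\alpha_a\not\equiv0\pmod L$. This produces a low carry.

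Thus $c_{i^*}b_{i^*}$ is the unique term of least valuation in (3), and so it lies in $\mathbb Z_2$. The valuation of $b_{i^*}$ is at most $\nu$, which proves the lemma. ∎

**Cited facts.** Let $E$ be Morava $E$-theory of height $k$ at the prime $2$, with residue field $\mathbb F_2$. It is a $2$-periodic, complex-oriented cohomology theory with $E^0=\mathbb Z_2[[u_1,\dots,u_{k-1}]]$. Put $R=E^0(B\Gamma)$. For a character $\psi$ of $\Gamma$, let $[\psi]\in R$ be the Euler class of the complex line $\mathbb C_\psi$. Then $[\psi\psi']=[\psi]\oplus[\psi']$, where $\oplus$ is the formal group law. We use two published results.

- **(E1)** $E^1(B\Gamma)=0$. The ring $R$ is reduced, complete local with residue field $\mathbb F_2$, and finite free over $E^0$ [13, §§5–6].
- **(E2)** $R$ has a quotient $D$, the ring of level structures, that is finite free over $E^0$ and regular local of dimension $k$. Its maximal ideal $\mathfrak m$ is generated by the classes $[\psi]$, as $\psi$ runs over any basis of the character group [14, Proposition 4.3; 15].

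In particular, $D$ is a domain in which $2\ne0$. The classes $[\psi]$ are distinct in $D$, because $[\psi]-[\psi']$ is a unit times the formal difference $[\psi\psi']$.

*Proof of Theorem 3.6.* Let $\psi_a(g)=g_a$, so that $\chi=\psi_k$. Let $\Lambda_a$ be the group generated by $\psi_1,\dots,\psi_a$, and call $\Lambda_a\setminus\Lambda_{a-1}$ the $a$-th *layer*. Choosing one character from each layer always gives a basis of the character group.

Put $N=\lfloor q/2\rfloor$. Let $W_a$ be the sum of the representations $\mathbb C_\psi^N$ over the $a$-th layer. Define the product of unit spheres
$$Y=S(W_1)\times\dots\times S(W_k)\subset\mathbb R[\Gamma]^q .$$
A point of $Y$ has a nonzero component in each layer, so $\Gamma$ acts freely. The Euler class of $W_a$ is $\pi_a^N$, where $\pi_a$ is the product of the $[\psi]$ in the $a$-th layer.

Suppose that $f$ has no zero. Put $M=\lceil m/2\rceil$ and $x=[\chi]$. Then $f$ is a nonvanishing equivariant map into $\mathbb C_\chi^M$. So $x^M$ vanishes in the Borel cohomology $E_\Gamma^0(Y)$.

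**Step 1: an ideal membership in $D$.** A prime of $D$ that contains $\pi_1,\dots,\pi_k$ contains one class from each layer, so it equals $\mathfrak m$. As $D$ is regular, $\pi_1^N,\dots,\pi_k^N$ is a regular sequence in $D$.

The kernel $J$ of $R\to D$ is a minimal prime, since both rings have dimension $k$. As $R$ is reduced, there is $\delta\in R\setminus J$ with $\delta J=0$. Call an $R$-module *negligible* if it is killed by a power of $\delta$ whose exponent is bounded in terms of $k$ alone.

Put $Y_a=S(W_1)\times\dots\times S(W_a)$ and $R_a=R/(\pi_1^N,\dots,\pi_a^N)$. We claim that $E^1_\Gamma(Y_a)$ is negligible, and that $R_a\to E^0_\Gamma(Y_a)$ has negligible kernel and cokernel. For $a=0$ this is (E1).

Assume the claim for $a$, and write $\pi=\pi_{a+1}^N$. The kernel of $R_a\to D/(\pi_1^N,\dots,\pi_a^N)$ is killed by $\delta$, and $\pi$ acts injectively on the target. So the kernel of $\pi$ is negligible on $R_a$, and hence on $E^0_\Gamma(Y_a)$. The Gysin sequence gives, for $i\in\mathbb Z/2$,
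$$0\to E^i_\Gamma(Y_a)/\pi\to E^i_\Gamma(Y_{a+1})\to\ker\big(\pi\text{ on }E^{i+1}_\Gamma(Y_a)\big)\to0 .$$
For $i=1$ both outer terms are negligible. For $i=0$ the right term is negligible, and $R_{a+1}$ maps to the left term with negligible kernel and cokernel. This proves the claim.

Taking $a=k$, we find a nonzero $\eta_0\in D$, a power of $\delta$ depending only on $k$, with
$$\eta_0x^M\in(\pi_1^N,\dots,\pi_k^N)D.\tag{4}$$

**Step 2: coordinates that satisfy (2).** Let $\Pi_a(X)=\prod_{\psi\in\Lambda_a}(X\oplus[\psi])\in D[[X]]$. Then $\Pi_0(x)=x$ and $\Pi_r(x)=\pi_k$.

For $1\le a\le r$, the series $\Pi_{a-1}(X)-\pi_a$ reduces to $X^{2^{a-1}}$ modulo $\mathfrak m$. It vanishes at the $2^{a-1}$ distinct classes $[\psi]$ of the $a$-th layer. By Weierstrass preparation, it is a unit times the product of the corresponding factors $X-[\psi]$. Evaluating at $x$ gives
$$\Pi_{a-1}(x)\big(\Pi_{a-1}(x)-\pi_a\big)=\text{unit}\cdot\Pi_a(x).$$

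Now define elements of $D$ recursively, starting from $z_0=x$. If $z_{a-1}=\upsilon\,\Pi_{a-1}(x)$ with $\upsilon$ a unit, put $t_a=\upsilon\pi_a$ and define $z_a$ by (2). Then $z_a$ is a unit times $\Pi_a(x)$. Hence $t_a\in\mathfrak m^{2^{a-1}}$, and the ideal in (4) equals $(t_1^N,\dots,t_r^N,z_r^N)D$.

**Step 3: lifting to power series.** These elements define a map to $D$ from the power series ring $\mathcal S=\mathbb Z_2[[x,t_1,\dots,t_r]]$. The ideal $(x,t)D$ contains every $\pi_a$, so it is $\mathfrak m$-primary. By completeness, $D$ is finite over $\mathcal S$.

The image $D'$ of $\mathcal S$ is thus a domain of dimension $k$. Since $\mathcal S$ is a unique factorization domain of dimension $k+1$, we have $D'=\mathcal S/(\theta)$ for some $\theta$. The ring $D'/(x,t)=\mathbb Z_2/(\theta(0))$ has dimension zero, so $\theta(0)\ne0$. Hence $\theta$ is invertible in $\mathbb Q_2[[x,t]]$.

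As a finite torsion-free $D'$-module, $D$ embeds in a free one. So some $D'$-linear map $D\to D'$ sends $\eta_0$ to an element $\eta\ne0$. Apply this map to (4), and lift $\eta$ to $\tilde\eta\in\mathcal S$. We get
$$\tilde\eta x^M\in(\theta,t_1^N,\dots,t_r^N,z_r^N)\mathcal S .$$
Divide by $\theta$ and compare homogeneous parts. Every homogeneous component $\varphi_j$ of $\tilde\eta/\theta$ then satisfies $x^M\varphi_j\in\mathcal A+I_N$. Note that $D$, $\theta$ and $\eta$ depend only on $k$.

**Step 4: conclusion.** The $\mathfrak m$-adic order is additive on products in the regular local ring $D$. Let $\nu$ be as in Lemma A.1, and let $L$ be the least power of $2$ that exceeds
$$\operatorname{ord}(2^\nu\eta)=\nu\operatorname{ord}(2)+\operatorname{ord}(\eta).$$
Then $K=2^{k+3}L$ is $O_k(\log N)$. After enlarging $c_k$, we may assume $N\ge4K$.

Suppose $M\le(2^k-1)N-2^kK$. By Lemma A.1, the polynomial $p=2^\nu\sum_{j<L}\varphi_j$ lies in $\mathcal A$. The series $2^\nu\tilde\eta-\theta p\in\mathcal S$ has no terms of degree less than $L$. Its image in $D$ is $2^\nu\eta$, which therefore lies in $\mathfrak m^L$. This contradicts the choice of $L$.

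So $M>(2^k-1)N-2^kK$, and $m\ge2M-1\ge(2^k-1)q-O_k(\log q)$. ∎

### A.6 Proof of Theorem 4.1

A multiset of real numbers is invariant under negation exactly when all its odd elementary symmetric functions vanish.

*Node separation.* Suppose $F(u)_i=F(u)_j$. If $u_i=u_j$, the nodes are equivalent. Otherwise $u_j=-u_i$. Let $u'$ be $u$ with both entries deleted. For $1\le l\le t$,
$$0=e_{2l}(u_{-i})-e_{2l}(u_{-j})=(u_j-u_i)\,e_{2l-1}(u').$$
These indices $2l-1$ are all the odd numbers up to $n-2$. So the entries of $u'$ are invariant under negation, and $i,j$ are equivalent.

*Input separation.* We recover $u$ from $F(u)$ up to sign and permutation. For $l\le t$, the identity $\sum_ie_{2l}(u_{-i})=(n-2l)e_{2l}(u)$ gives $e_{2l}(u)$. Then (1) gives the vector $e_{2l-1}(u)\,u$. If one of these vectors is nonzero, normalizing it gives $\pm u$.

Otherwise $e_1(u)=0$, since $t\ge1$. For $l=t+1$, the left side of (1) is zero, so we know $e_{2t+2}(u)-u_ie_{2t+1}(u)$ for every $i$. Subtracting the mean over $i$ gives the vector $e_{2t+1}(u)\,u$ up to sign. If it is nonzero, we again obtain $\pm u$. If it is zero, all odd elementary symmetric functions vanish. The multiset of entries is then invariant under negation, and the squares determine it.

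So $F$ is lossless by Theorem 3.1, and its width is optimal by Theorem 3.3. ∎

### A.7 Proof of Theorem 4.2

The lower bound is Theorem 3.4. We first construct a node-separating encoding of width $m=\lceil3n/2\rceil+1$ for $G=O(2)$. Let $\Omega$ be the open set of triples $(U,i,j)$ in which $i$ and $j$ are inequivalent.

**Step 1: a direction for each pair.** Regard the rows as $\zeta_1,\dots,\zeta_n\in\mathbb C$. For $(U,i,j)\in\Omega$, rotate them so that $\zeta_i-\zeta_j$ is real and positive. Let $p_t=\sum_l\zeta_l^t$ for $1\le t\le n$.

Let $A$ and $B$ be the real and imaginary parts of $(\zeta_i+\zeta_j,p_1,p_3,\dots)$. Let $C$ be the imaginary part of $(p_2,p_4,\dots)$. Put
$$\xi_0(U,i,j)=(A,\ B*C)\in\mathbb R^m,$$
where $*$ multiplies coefficient vectors as polynomials. Reflecting the input negates $B$ and $C$. Swapping $i$ and $j$ negates $A$ and $B$. So $\xi_0$ is invariant under $O(2)$ and relabeling, and is antisymmetric in $i,j$.

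If $\xi_0=0$, then $A=B=0$ or $A=C=0$. The power sums determine the multiset of rows. So in the first case $\zeta\mapsto-\zeta$ preserves this multiset, and in the second case $\zeta\mapsto-\bar\zeta$ does. In both cases the map sends $\zeta_i$ to $\zeta_j$, which is impossible on $\Omega$.

**Step 2: the directions can be realized on each input.** Put
$$\xi=\xi_0/\|\xi_0\|+T\big(\Phi_2(U,i,j)-\Phi_2(U,j,i)\big),$$
with $T$ so small that $\xi$ never vanishes.

For fixed $U$, form a multigraph. Its vertices are the classes of nodes, and its edges are the classes of unordered pairs of inequivalent nodes. Each edge defines a linear form $\langle f_i-f_j,\xi(U,i,j)\rangle$ on the matrices $f\in\mathbb R^{n\times m}$ whose rows are constant on classes. We claim that, for almost every small $T$, these forms are independent for every $U$.

A minimal dependence is supported on a connected subgraph with $v\ge2$ vertices and $e\ge2$ edges. Its coefficients, up to scale, have $e-1$ parameters. The affine map from $T$ to the values of $\xi$ on these edges is surjective. The weighted incidence matrix of the subgraph has rank $v-1$. So, for fixed $U$ and coefficients, the dependence has codimension $(v-1)m$ in $T$.

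Classes of sizes $n_a$ and $n_b$ are joined by at most $\min(n_a,n_b)\le(n_a+n_b)/2$ edges. Hence $e\le(v-1)n/2$, and
$$(v-1)m-(e-1)\ge(v-1)(n+1)+1.\tag{5}$$
It remains to check that the right side exceeds the dimension of the set of relevant inputs.

- If $v\ge3$, it exceeds $\dim\mathrm{St}=2n-3$.
- If $v=2$, there are parallel edges, which requires $H_U\ne\{I\}$. For fixed $P$ and $Q\ne I$, the equation $PU=UQ$ leaves at most one real parameter for each fixed point of $P$, and at most two for each longer cycle. As $\dim O(2)=1$, such inputs form a set of dimension at most $n+1$. The right side of (5) is $n+2$.

The claim follows by dimension counting. Fix such a $T$. For each $U$ there is then a matrix $f^U$, constant on classes, with $\langle f^U_i-f^U_j,\xi(U,i,j)\rangle=1$ for all inequivalent $i,j$.

**Step 3: gluing.** Consider continuous maps $F:\mathrm{St}\to\mathbb R^{n\times m}$ that satisfy
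$$\langle F(U)_i-F(U)_j,\ \xi(U,i,j)\rangle\ge0\quad\text{on }\Omega.\tag{6}$$
Given $U_0$, let $b\ge0$ be a bump function with $b(U_0)>0$. If its support is small enough, $U\mapsto b(U)f^{U_0}$ satisfies (6). Indeed, pairs that are inequivalent at $U_0$ keep a positive inner product nearby, and all other pairs have equal rows in $f^{U_0}$.

Averaging this map equivariantly over $S_n\times O(2)$ preserves (6). The result is a continuous encoding for which (6) is strict at every $(U_0,i,j)\in\Omega$. Strictness is an open condition, so countably many such encodings cover $\Omega$. A uniformly convergent combination of them with positive coefficients is strict on all of $\Omega$. It therefore separates nodes.

**Step 4: sign ambiguity and input separation.** For $G=O(1)\times O(1)$, append the rows $\pm(2,0)$ and $\pm(0,3)$ to $U$, and normalize the columns. The new rows have norms $2/3$ and $3/\sqrt{19}$, and the old rows have norm at most $1/3$. So every orthogonal symmetry of the enlarged input is a sign flip that permutes the old rows.

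Apply the encoding above on $n+4$ nodes and keep the first $n$ rows. The result is sign invariant, separates nodes, and has width $\lceil3n/2\rceil+7$.

For either group, append the five input-separating channels of Theorem 3.2. Theorem 3.1 completes the proof. ∎

## B Related work

### B.1 Sign and basis invariance

MAP and the criterion for canonicalizability are from [2]. MAP++ and its factorization property, which we take as the definition of losslessness, are from [1]. Hordan, Dym and Seppelt [5] canonicalize the eigenvectors of a simple-spectrum graph jointly and prove completeness, without requiring continuity. Huang et al. [8] construct stable invariant encodings. Weighted frames [4] restore continuity by averaging, and their cost is the number of network evaluations. To our knowledge, none of these works gives a lower bound on the number of channels.

### B.2 Separating invariants

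Generic projection of a complete set of invariants is a standard technique; see Dym and Gortler [6]. Theorem 3.2 uses it with two adjustments. Nodes are compared within one input, and inputs are grouped by their number of node classes. The lower bound of Wagstaff et al. [7] concerns a single pooled vector. Here the decoder sees all $nm$ entries, so the corresponding dimension argument gives only about $k$ channels.

### B.3 Topological methods

For $k=2$, Theorem 3.6 is a form of the nonexistence of axial maps between projective spaces. Astey [9] and Davis [10] proved bounds of this strength with complex-oriented cohomology and the $2$-divisibility of binomial coefficients. We take that strategy from them and claim no novelty for this case of the theorem. Davis [11] later applied it to products of more projective spaces. Crabb [12] proves Borsuk–Ulam theorems for elementary abelian $2$-groups with mod $2$ cohomology. We are not aware of an earlier bound for the regular representation that has logarithmic error for all $k$ and $q$.

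The idea of turning an antisymmetric map on pairs into an embedding goes back to Haefliger [16]. Melikhov [17] proves a version for lifts of generic maps. Appendix A.7 gives a direct convexity argument for the setting needed here.
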